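# THE GMRES CURVE OF A JORDAN BLOCK AS THE LIMIT LAW FOR GRID-ALIGNED CONVECTION-DIFFUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$th ideal GMRES approximation of an $n$ by $n$ Jordan block with eigenvalue one equals $G(k/n)$ for a continuous function $G$. We show that the same function describes the initial phase of slow GMRES convergence for the convection-diffusion model problem on the unit square. The wind is constant and parallel to the grid, the mesh Péclet number is arbitrary but fixed, and the number $n$ of grid points per direction tends to infinity. If $k/n\to t$, then the ideal and the worst-case GMRES approximations both tend to $G(vt)$. For bilinear Galerkin and SUPG elements $v=1$. For five-point differences $v<1$ is determined by a conformal map. We also find the limit of the actual residual curve for every sufficiently smooth source that is nonzero at an inflow corner. Finally, we prove that $G$ is not differentiable at any of the points $1/m$ and $1-1/m$, $m\ge2$.

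**Key words.** ideal GMRES, worst-case GMRES, Jordan block, convection-diffusion equation, SUPG, field of values.

## 1. Introduction

Let GMRES be applied to $Ax=b$ with zero initial guess. Its $k$th residual satisfies $\|r_k\|=\min_{p\in\pi_k}\|p(A)b\|$, where $\pi_k$ consists of the polynomials of degree at most $k$ with $p(0)=1$. The worst-case and the ideal GMRES approximations [11] are

$$\Psi_k^A\equiv\max_{\|b\|=1}\min_{p\in\pi_k}\|p(A)b\|\;\le\;\Phi_k^A\equiv\min_{p\in\pi_k}\|p(A)\| . \tag{1.1}$$

For nonnormal $A$ the inequality can be strict [9, 21], and neither quantity is easy to evaluate.

Tichý and Liesen [19] analyze (1.1) for an $n$ by $n$ Jordan block; see also [20]. For the eigenvalue one they prove equality at the steps $k$ and $n-k$ when $k$ divides $n$, and they evaluate or bound the common values. These values depend only on $k/n$. The purpose of such a model is to explain GMRES for matrices that occur in computations. We therefore ask whether the numbers found for the Jordan block have any meaning for those matrices.

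The standard test case is the convection-diffusion equation

$$-\nu\Delta u+u_x=f\ \text{ in }(0,1)^2,\qquad u=0\ \text{ on the boundary}. \tag{1.2}$$

Here GMRES converges slowly for many steps and then accelerates. Ernst [8] conjectured that the longest streamline governs the duration of the slow phase. Liesen and Strakoš [15, 16] reduce the SUPG discretization to tridiagonal Toeplitz blocks, compare these with scaled Jordan blocks, and explain how the duration depends on the boundary data. The second phase is studied in [6], and further results on tridiagonal Toeplitz systems are given in [4, 14]. The usual field of values bound cannot describe the slow phase; see [7]. To our knowledge, the shape of the convergence curve during this phase has not been determined.

In this paper we determine it. We discretize (1.2) on a uniform grid with $n^2$ interior points and mesh size $h$, keep $\nu/h$ fixed, and use no preconditioner. Our main result, Theorem 6.1, is that for $k/n\to t$,

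$$\lim\Phi_k^{A_n}=\lim\Psi_k^{A_n}=G(vt), \tag{1.3}$$

where $G(\ell/m)$ is *exactly* the $\ell$th ideal GMRES approximation of the $m$ by $m$ Jordan block with eigenvalue one. The Toeplitz blocks of $A_n$ need not be close to Jordan blocks. The discretization and the mesh Péclet number enter only through the constant $v$.

For bilinear elements $v=1$. For example, the worst-case residual after $n/2$ steps tends to $4/5$, the value for one step with the 2 by 2 Jordan block. For five-point differences $v<1$, so the slow phase lasts about $n/v$ steps, which is more than the number of grid points on a streamline. The theorem also gives the limit of $\|r_k\|/\|b\|$ for each source $f\in C^3$ with $f(0,0)\neq0$. Theorem 7.2 shows that the divisibility conditions of [19] remain visible in the limit, as points where $G$ is not differentiable.

Limits with $k/n$ fixed were used for the conjugate gradient method by Beckermann and Kuijlaars [2]. They study $n$th roots of the error, whereas (1.3) concerns the residual norms themselves.

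Section 2 introduces $G$, and Section 3 proves an upper bound for general matrices. Sections 4 and 5 contain the model problems and the lemmas needed for the lower bound. The main theorem is proved in Section 6, and the nondifferentiability in Section 7. Section 8 discusses what remains open.

## 2. The ideal GMRES curve of a Jordan block

Let $S=S_n$ be the $n$ by $n$ lower shift matrix. Then $J=I-S$ is unitarily similar to the Jordan block with eigenvalue one, and

$$\Phi_k^J=\min\{\|w(S)\|:\ \deg w\le k,\ w(1)=1\}.$$

We identify a vector in $\mathbb C^n$ with the step function in $L^2(0,1)$ whose value on the $i$th cell of length $1/n$ is $\sqrt n$ times the $i$th entry. This preserves norms. We write $[F]_j$ for the $j$th Taylor coefficient of $F$. The letter $C$ denotes constants independent of $n$.

Let $V(s)$ be the right shift by $s\ge 0$ on $L^2(0,1)$, so that $V(s)=0$ for $s\ge1$. On functions of $(x,y)\in(0,1)^2$ it acts in the variable $x$. Let $\mathcal M_t$ be the set of finite complex measures $w$ on $[0,t]$ with $w([0,t])=1$. We put $V_w\equiv\int V(s)\,dw(s)$ and

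$$G(t)\equiv\inf_{w\in\mathcal M_t}\|V_w\|,\qquad G_f(t)\equiv\inf_{w\in\mathcal M_t}\frac{\|V_wf\|}{\|f\|}. \tag{2.1}$$

Both functions are nonincreasing and vanish for $t\ge1$, and $G_f\le G$.

The first lemma applies the classical $H^1$ duality argument of Sarason [18]. For the facts about Hardy spaces used in this paper, see [10].

**Lemma 2.1.** *Let $0\le k<n$ and $\sigma=\Phi_k^J$. There are real unit vectors $u=[u_0,\dots,u_{n-1}]^T$ and $\tilde u$ with $u_0\ne0$ and*

$$\langle S^ju,\tilde u\rangle=\sigma,\qquad j=0,\dots,k. \tag{2.2}$$

*Moreover, $\Phi_k^J=\Psi_k^J=G(k/n)=G_u(k/n)>0$.*

*Proof.* The number $\sigma>0$ is the distance from $I$ to the span of the matrices $I-S^j$, $j\le k$. Hence there is a linear functional $\lambda$ of norm one with $\lambda(S^j)=\sigma$ for $j\le k$.

By von Neumann's inequality, $\chi\mapsto\lambda(\chi(S))$ has norm at most one on the disc algebra. It vanishes on the multiples of $z^n$. By the F. and M. Riesz theorem it equals $[\chi F]_{n-1}$ for some $F\in H^1$ with $\|F\|_1\le1$. Replacing the coefficients of $F$ by their real parts preserves this bound and the equations $[F]_{n-1-j}=\sigma$, $j\le k$.

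Factor $F=F_1F_2$ with real coefficients, $F_1$ outer, and $\|F_1\|_2=\|F_2\|_2\le1$. Put $u_i=[F_1]_i$ and $\tilde u_i=[F_2]_{n-1-i}$. Then (2.2) holds and $u_0\ne0$. For an optimal polynomial $w$,

$$\sigma=\langle w(S)u,\tilde u\rangle\le\sigma\|u\|\,\|\tilde u\|.$$

Thus both vectors have norm one, and $w(S)u=\sigma\tilde u$. By (2.2), $\|p(J)u\|\ge\sigma$ for all $p\in\pi_k$, so $\Psi_k^J=\sigma$.

The function $s\mapsto\langle V(s)u,\tilde u\rangle$ is linear between consecutive multiples of $1/n$. It therefore equals $\sigma$ on $[0,k/n]$, which gives $G_u(k/n)\ge\sigma$. Finally, $V(1/n)$ is unitarily equivalent to $S\otimes I$, so $G(k/n)\le\sigma$. ∎

In this notation, [19, Theorems 3.4 and 6.2] state that for $m\ge2$,

$$\cos\frac{\pi}{2m}\le G\Big(\frac1m\Big)\le\cos\frac{\pi}{2m+1},\qquad
G\Big(1-\frac1m\Big)=\Bigg[\sum_{i=0}^{m-1}16^{-i}\binom{2i}{i}^2\Bigg]^{-1}. \tag{2.3}$$

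The sums are Landau's constants [13], which are asymptotic to $\pi^{-1}\log m$. By monotonicity, $1-G(t)\sim\pi^2t^2/8$ as $t\downarrow0$, and $G(t)\sim\pi/|\log(1-t)|$ as $t\uparrow1$.

**Lemma 2.2.** *The function $G$ is continuous on $[0,\infty)$.*

*Proof.* By the preceding remarks we may assume $0<t<1$. Take rationals $t_i\uparrow t$ and the corresponding step functions from Lemma 2.1. Along a subsequence they converge weakly to functions $u,\tilde u$ of norm at most one. The operator $\int\varphi(s)V(s)\,ds$ is compact for each $\varphi\in L^2$. It follows that $\langle V(s)u,\tilde u\rangle=G(t-)$ for almost all $s\in[0,t]$, and by continuity for all such $s$.

Extend $u$ by zero to $\mathbb R$, put $u^\varepsilon(x)=(1+\varepsilon)^{-1/2}u(x/(1+\varepsilon))$, and define $\tilde u^\varepsilon$ likewise. Then

$$\langle w*u^\varepsilon,\tilde u^\varepsilon\rangle_{L^2(\mathbb R)}=G(t-)\qquad\text{for all }w\in\mathcal M_{(1+\varepsilon)t}.$$

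Let $(1+\varepsilon)t\le(1+t)/2$. Split a function on $\mathbb R$ into pieces supported on consecutive intervals of length $(1-t)/2$. Convolution with $w$ maps these pieces into intervals of length one with bounded overlap. Its norm on $L^2(\mathbb R)$ is therefore at most $C_t\|V_w\|$. Hence

$$G(t-)\le\|V_w\|\,\big(1+C_t\|u^\varepsilon-u\|+C_t\|\tilde u^\varepsilon-\tilde u\|\big).$$

Taking the infimum over $w$ and letting $\varepsilon\downarrow0$ gives $G(t-)\le G(t+)$. ∎

## 3. An upper bound based on the field of values

Let $K\subset\mathbb C$ be compact and convex with nonempty interior. Let $g_K$ be the Green function of its complement with pole at infinity, extended by zero to $K$. The sets $K_\eta\equiv\{g_K\le\eta\}$ are convex. We write $\|\cdot\|_K$ for the maximum norm on $K$, and $\mathcal F(A)$ for the field of values of $A$.

We use three known inequalities. The first is due to Crouzeix and Palencia [5]: if $\mathcal F(A)\subset K$ and $F$ is analytic near $K$, then

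$$\|F(A)\|\le(1+\sqrt2)\,\|F\|_K. \tag{3.1}$$

The second is the Bernstein–Walsh inequality for polynomials of degree at most $k$,

$$|p(z)|\le e^{k g_K(z)}\|p\|_K. \tag{3.2}$$

Third, the Faber polynomials of $K$ are bounded by 2 on $K$ [12]. Hence the Faber partial sum $P$ of degree $k$ of an entire function $F$ satisfies

$$\|F-P\|_K\le\frac{2e^{-k\eta}}{e^\eta-1}\,\|F\|_{K_\eta},\qquad \eta>0. \tag{3.3}$$

Now suppose that $K$ is symmetric about the real axis, that $0\in K\subset\{\operatorname{Re}z\ge0\}$, and that

$$v\equiv\lim_{x\downarrow0}\frac{g_K(-x)}{x} \tag{3.4}$$

exists in $(0,\infty)$. The next lemma uses the familiar Faber approximation of the exponential; cf. [3].

**Lemma 3.1.** *Let $k/n\to t$, $0\le\tau<vt$, $w\in\mathcal M_\tau$, and $F_n(z)=\int e^{-snz}\,dw(s)$. Then there are $p_n\in\pi_k$ with $\|p_n-F_n\|_K\to0$.*

*Proof.* By convexity and symmetry, the smallest real part in $K_\eta$ is $-x_\eta$, where $g_K(-x_\eta)=\eta$. Fix $\eta$ so small that $\tau x_\eta<t\eta$. Since $\|F_n\|_{K_\eta}\le Ce^{n\tau x_\eta}$, the right-hand side of (3.3) tends to zero. As $0\in K$ and $F_n(0)=1$, adding a constant that tends to zero gives $p_n(0)=1$. ∎

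We combine this with a constrained von Neumann inequality of the type studied in [1].

**Theorem 3.2.** *Let $K$ and $v$ be as above. Let $A_n$ be square matrices of any orders such that $\mathcal F(A_n)\subset K$ and $\|e^{-snA_n}\|\to0$ for every $s>1$. If $k/n\to t$, then*

$$\limsup\Phi_k^{A_n}\le G(vt).$$

*Proof.* We may assume $t>0$. Choose a fraction $\ell/m<\min(vt,1)$, and $\delta>1/m$ with $\ell\delta<vt$. Let $w$ be an optimal polynomial of degree at most $\ell$ for $S_m$. By the Carathéodory–Fejér theorem there is a rational function $r$, without poles in the closed unit disc, such that $\|w+z^mr\|_\infty=G(\ell/m)$.

The matrix $Z_n=e^{-\delta nA_n}$ is a contraction. By von Neumann's inequality,

$$\|w(Z_n)\|\le G(\ell/m)+\|r\|_\infty\|Z_n^m\|=G(\ell/m)+o(1).$$

The function $w(e^{-\delta nz})$ has the form required in Lemma 3.1. That lemma and (3.1) give $\limsup\Phi_k^{A_n}\le G(\ell/m)$. Now let $\ell/m\uparrow\min(vt,1)$ and use Lemma 2.2. ∎

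## 4. Structure of the convection-diffusion matrices

Let $h=1/(n+1)$, and keep $\mu=\nu/h$ fixed. For a fixed $\alpha>0$ define the $n$ by $n$ matrices

$$D=2I-S-S^T,\qquad M=I-\tfrac16D,\qquad T=\alpha D+\tfrac12(S^T-S).$$

Up to scalar factors, the standard discretizations of (1.2) are

$$A_n=M\otimes T+\mu D\otimes M,\qquad 0<\mu\le\alpha, \tag{FE}$$

$$A_n=I\otimes T+\mu D\otimes I,\qquad \mu\ge0. \tag{FD}$$

The matrix (FE) arises from bilinear elements with SUPG parameter $\alpha-\mu\ge0$, and is the model problem of [16]. The matrix (FD) includes central differences ($\alpha=\mu$) and upwind differences ($\alpha=\mu+\frac12$). We admit $\mu=0$ in (FD) in order to cover the one-dimensional matrix $T$. Note that $T=J$ only for $\alpha=\frac12$.

With $z$ corresponding to $S$, the symbol of $T$ is

$$a(z)=\gamma(1-z)(1-c/z),\qquad c=\frac{2\alpha-1}{2\alpha+1}\in(-1,1),\qquad\gamma=\frac1{1-c}.$$

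The curve $a(e^{\mathbf i\theta})=2\alpha(1-\cos\theta)-\mathbf i\sin\theta$ bounds a filled ellipse $E$. We have $g_E(a(z))=\log|z|$ for $|z|\ge1$, and $a'(1)=-1$. Put

$$K=E\ \text{ for (FE)},\qquad K=E+[0,4\mu]\ \text{ for (FD)}, \tag{4.1}$$

and define $v$ by (3.4). If $K=E$, then $v=1$. The remaining case is treated in Section 5.

As in [16], we diagonalize the first Kronecker factor by the sine transform. With $\theta_j=j\pi h$ and $d_j=2-2\cos\theta_j$, the matrix $A_n$ is orthogonally similar to $T_1\oplus\dots\oplus T_n$, where

$$T_j=\big(1-\tfrac{d_j}4\big)T+\tfrac{d_j}4\big(\tfrac13T+4\mu M\big)\ \text{ for (FE)},\qquad T_j=T+\mu d_jI\ \text{ for (FD)}.$$

We also put $T_0=T$. For fixed $j$ we have $T_j=T+O(n^{-2})$. When we speak of strong convergence of matrices, we let them act on step functions and extend them by zero to the rest of $L^2(0,1)$.

**Lemma 4.1.** *The matrices $A_n$ satisfy $\mathcal F(A_n)\subset K$ and $\|e^{-snA_n}\|\to0$ for $s>1$. For fixed $j$ and $s\geq 0$,*

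$$e^{-snT_j}\to V(s),\qquad (nT_j)^{-1}\to\int_0^1V(r)\,dr$$

*strongly, and the same holds for the adjoints.*

*Proof.* The field of values of a Toeplitz matrix lies in the convex hull of the values of its symbol on the unit circle. This gives the inclusion for (FD). For (FE), the symbol of $\frac13T+4\mu M$ is affine in $\mu$. It equals $\frac13a(e^{\mathbf i\theta})\in E$ for $\mu=0$, and $\frac23a(-1)+\frac13a(-e^{-\mathbf i\theta})\in E$ for $\mu=\alpha$. The inclusion follows by convexity.

Let $W=\operatorname{diag}(\rho,\dots,\rho^n)$, where $\rho=e^{-\eta}$ and $\eta>0$ is small. Conjugation by $W$ replaces $z$ by $\rho z$ in the symbol. On $|z|=\rho$ we have $\operatorname{Re}a(z)\ge a(\rho)=\eta+O(\eta^2)$. The same lower bound holds for the symbols of all $T_j$. For (FE) this is because the symbol of $\frac13T+4\mu M$ has real part at least $4\mu/3$ on the unit circle. Consequently, if $u_i=0$ for $i<\beta n$, then

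$$\|e^{-snT_j}u\|\le e^{n((1-\beta)\eta-s\,a(\rho))}\|u\|. \tag{4.2}$$

For $s>1-\beta$ and small $\eta$, the factor tends to zero uniformly in $j$. The choice $\beta=0$ gives $\|e^{-snA_n}\|\to0$ for $s>1$.

Let $\varphi\in C_c^\infty(0,1)$. If its support lies to the right of $1-s$, then (4.2) gives $e^{-snT_j}\varphi\to0=V(s)\varphi$. Suppose that its support lies to the left of $1-s$, and let $u(r)$ be the vector of grid values of $\sqrt h\,V(r)\varphi$. Taylor's formula gives $\|u'(r)+nT_ju(r)\|=O(1/n)$ for $0\le r\le s$. Since the semigroup is contractive, $\|e^{-snT_j}u(0)-u(s)\|\to0$. Sums of functions of these two types are dense, so $e^{-snT_j}\to V(s)$ strongly.

The statement about the inverse follows from $(nT_j)^{-1}=\int_0^\infty e^{-snT_j}ds$ by dominated convergence, since $\|e^{-snT_j}\|\le2^{-\lfloor s/2\rfloor}$ for large $n$. Reversing the order of the coordinates turns all these operators into their adjoints. ∎

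Fix an index $l\ge0$. The symbol of $T_l$ has the form

$$a_n(z)=\varepsilon_n+\gamma_n(1-z)(1-c_n/z),\qquad(\varepsilon_n,\gamma_n,c_n)=(0,\gamma,c)+O(n^{-2}).$$

Define polynomials $C_i$ of degree $i$ by

$$C_i(a_n(z))=z^i\sum_{r=0}^i(c_n/z^2)^r. \tag{4.3}$$

These are scaled Chebyshev polynomials of the second kind. The recurrence $C_{i+1}=(z+c_n/z)C_i-c_nC_{i-1}$ shows that

$$C_i(T_l)e_1=e_{i+1},\qquad 0\le i<n. \tag{4.4}$$

**Lemma 4.2.** *For fixed $j$, the matrices $C_i(T_j)$, $i\le n$, are uniformly bounded. If $i/n\to s\in(0,1)$, then $C_i(T_j)\to\gamma V(s)$ strongly.*

*Proof.* Let $E_n$ be the filled ellipse bounded by the image of $|z|=1+1/n$ under $a_n$. For large $n$ it contains $\mathcal F(T_j)$ and lies in $\{\operatorname{Re}\zeta\ge-2/n\}$. By (4.3), $\|C_i\|_{E_n}\le C$, and (3.1) gives the first assertion.

We claim that

$$\frac{C_i(\zeta)-\gamma e^{-sn\zeta}}{3+n\zeta}\to0\quad\text{uniformly on }E_n.$$

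Write a boundary point as $\zeta=a_n(e^{-\lambda/n})$ with $|\operatorname{Im}\lambda|\le\pi n$. For bounded $\lambda$ we have $n\zeta-\lambda\to0$ and $C_i(\zeta)-\gamma e^{-s\lambda}\to0$ uniformly. For all $\lambda$, the numerator is bounded and $|n\zeta|\ge|\lambda|/C-o(1)$. The claim follows by the maximum principle.

By (3.1), $(C_i(T_j)-\gamma e^{-snT_j})(3I+nT_j)^{-1}\to0$ in norm. If $u$ is the vector of grid values of $\sqrt h\,\varphi$ with $\varphi\in C_c^\infty(0,1)$, then $(3I+nT_j)u$ is bounded. Lemma 4.1 and density complete the proof. ∎

Let $\mathcal B$ be the Banach space of functions of bounded variation on $[0,1]$ that are continuous at $0$, with norm $|\varphi(0)|+\operatorname{Var}\varphi$. The next lemma controls a polynomial by its action on a single vector. It is what allows us to bound actual GMRES residuals from below.

**Lemma 4.3.** *Let $\varphi_n\to\varphi$ in $\mathcal B$ with $\varphi(0)\ne0$, and let $u=[\varphi_n(ih)]_{i=1}^n$. Then, for large $n$ and all polynomials $q$,*

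$$\|q(T_l)e_1\|\le C\,\|T_l\,q(T_l)u\|.$$

*Proof.* Write $T_lu=\sum_{i=0}^{n-1}\beta_ie_{i+1}$. By (4.4), $T_lu=Be_1$ with $B=\sum\beta_iC_i(T_l)$. The interior row sums of $T_l$ are $O(n^{-2})$. Hence, for small fixed $\delta>0$,

$$\beta_0\to\gamma\varphi(0),\qquad\sum_i|\beta_i|\le C,\qquad\sum_{1\le i\le\delta n}|\beta_i|\le C\operatorname{Var}_{[0,2\delta]}\varphi+o(1).$$

Take $W$ as in Lemma 4.1, now with $\rho=e^{-N/n}$. By (3.1) and (4.3), $\|WC_i(T_l)W^{-1}\|\le C\rho^i$ for large $n$, with $C$ independent of $N$. Thus

$$\|W(B-\beta_0I)W^{-1}\|\le C\big(\operatorname{Var}_{[0,2\delta]}\varphi+e^{-N\delta}\big)+o(1).$$

Choose first $\delta$ small and then $N$ large, so that the right-hand side is eventually at most $|\beta_0|/2$. Then $\|B^{-1}\|\le2e^N/|\beta_0|$. Finally, $q(T_l)e_1=B^{-1}T_l\,q(T_l)u$. ∎

**Definition 4.4.** *A source $f$ is called admissible if $y\mapsto f(\cdot,y)$ is a $C^2$ map from $[0,1]$ to $\mathcal B$ and $f(0,0)\ne0$. The corresponding right-hand side $b$ has the entries $hf(ih,i'h)$, where $i'$ is the index of the first Kronecker factor.*

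Every $f\in C^3([0,1]^2)$ with $f(0,0)\neq0$ is admissible. So is the step function $u$ of Lemma 2.1, regarded as independent of $y$.

The sine transform splits $b$ into the blocks

$$b_j=\sqrt h\,[f_{j,n}(ih)]_{i=1}^n,\qquad f_{j,n}=\sqrt2\,h\sum_{i'=1}^nf(\cdot,i'h)\sin(i'\theta_j). \tag{4.5}$$

For fixed $j$, $f_{j,n}$ converges in $\mathcal B$ to $f_j\equiv\sqrt2\int_0^1f(\cdot,y)\sin(j\pi y)\,dy$, and so $b_j\to f_j$ in $L^2(0,1)$. Also $\|b\|^2\to\|f\|^2=\sum_j\|f_j\|^2$.

## 5. The effective degree in the finite difference case

In this section we consider (FD) with $\mu>0$. The boundary of $K$ then consists of two half ellipses and two horizontal segments. We show that, on the blocks with fixed $j$, the $k$th GMRES polynomial acts like a polynomial of degree about $vk$.

**Lemma 5.1.** *The limit (3.4) exists, and $0<v<1$. For each $v'>v$ there is an $\eta>0$ such that $g_K\le v'\eta$ on $E_\eta+d$ for all $d\in[0,4\mu]$.*

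*Proof.* Let $\psi$ map $|\zeta|>1$ conformally onto the exterior of $K$, with $\psi(\infty)=\infty$ and $\psi(1)=0$. Since $\partial K$ is of class $C^{1,1}$, $\psi'$ extends continuously and without zeros to $|\zeta|=1$ [17, Chapter 3]. Thus $v=1/|\psi'(1)|$ exists. We first prove that

$$|\nabla g_K|\le v\,|\nabla g_{E+d}|\quad\text{on }\partial K\cap(E+d), \tag{5.1}$$

where the gradients are taken from the outside.

Let $\{e^{\mathbf i\phi}:|\phi|\le\phi_0\}$ be the preimage of the left half ellipse. The function $g_E(\psi(\zeta))-\log|\zeta|$ is bounded and harmonic in $|\zeta|>1$. Its boundary values vanish on this arc and are positive elsewhere. Differentiating the Poisson integral gives, for $|\phi|<\phi_0$,

$$\frac{|\nabla g_E|}{|\nabla g_K|}\big(\psi(e^{\mathbf i\phi})\big)=1+\frac1{4\pi}\int_{\phi_0}^{2\pi-\phi_0}\frac{g_E(\psi(e^{\mathbf i\theta}))}{\sin^2((\theta-\phi)/2)}\,d\theta. \tag{5.2}$$

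The right-hand side is even and convex in $\phi$, so it is smallest at $\phi=0$. There it equals $1/v$, because $|\nabla g_E(0)|=1$. This proves $v<1$, and (5.1) on the left half ellipse. The right half ellipse follows by symmetry.

Since $K$ is convex, $1+\zeta\psi''/\psi'$ has positive real part. Integrating its Herglotz representation gives

$$\log|\psi'(\zeta)|=\text{const}+2\int\log|1-e^{\mathbf i\theta}/\zeta|\,d\lambda(\theta)$$

with a positive measure $\lambda$. This measure has no mass on the open arcs that correspond to the two segments. Hence $\log|\psi'(e^{\mathbf i\phi})|$ is concave on these arcs, and on each segment $|\nabla g_K|$ is largest at the endpoints. An ellipse $E+d$ meets the segments only at its top and bottom points, where $|\nabla g_{E+d}|$ does not depend on $d$. This proves (5.1).

For $|z|\ge1$, consider the function of $(d,z)$ that equals $|\nabla g_K(d+a(z))|\,|za'(z)|$ if $d+a(z)$ is not interior to $K$, and zero otherwise. It is upper semicontinuous, and by (5.1) it is at most $v$ for $|z|=1$. Hence it is at most $v'$ for $1\le|z|\le e^\eta$ if $\eta$ is small. Integration along the rays $z=e^{s+\mathbf i\theta}$, $0\le s\le\eta$, gives the assertion. ∎

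**Lemma 5.2.** *Let $f$ be admissible, and let $k/n\to t$ with $vt<1$. Let $p$ be a $k$th GMRES polynomial for $A_n$ and $b$. Then there are polynomials $p_n$ with $p_n(0)=1$ and $\deg p_n\le(vt+o(1))n$, such that $\|p(T_j)-p_n(T_j)\|\to0$ for each fixed $j$.*

*Proof.* Fix $\tau\in(vt,1)$ and $v'>v$ with $v't<\tau$. Put $\Gamma=\|p\|_K$. By (3.2) and Lemma 5.1, $|p|\le\Gamma e^{kv'\eta}$ on $E_\eta+d$. By (3.3) there are polynomials $P_d$ of degree at most $\tau n$, and a constant $\kappa>0$, such that for large $n$,

$$\|p-P_d\|_{E+d}\le\Gamma e^{-3\kappa n},\qquad 0\le d\le4\mu. \tag{5.3}$$

We next bound $\Gamma$. Let $\varepsilon\le\theta_j\le\pi-\varepsilon$. Two summations by parts in (4.5) give

$$f_{j,n}=\frac h{\sqrt2}\cot\frac{\theta_j}2\,\Big(f(\cdot,0)-(-1)^jf(\cdot,1)+O(h)\Big),$$

where the error is measured in $\mathcal B$ and is uniform in $j$. Since $f(0,0)\ne0$, the leading term is nonzero at $x=0$ for at least one parity of $j$. We consider only indices of this parity.

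Let $d=\mu d_j$ and $q(\zeta)=P_d(\zeta+d)$. Expand $q$ in the polynomials $C_i$ with $l=0$. Using (4.3), (4.4) and Lemma 4.3, and then (3.1), (5.3) and $\|p(T_j)b_j\|\le\|b\|$, we obtain

$$\|P_d\|_{E+d}\le C\sqrt n\,\|q(T)e_1\|\le C_\varepsilon n^2\|P_d(T_j)b_j\|\le C_\varepsilon' n^2\big(1+\Gamma e^{-3\kappa n}\big).$$

By (5.3), a bound of the same form holds for $\|p\|_{E+d}$.

For large $n$, every point of $K$ lies within $C\varepsilon$ of one of these ellipses. Since $g_E$ is Lipschitz continuous, (3.2) gives

$$\Gamma\le C''_\varepsilon\, n^2e^{C\varepsilon n}\big(1+\Gamma e^{-3\kappa n}\big),$$

with $C$ independent of $\varepsilon$. Choose $\varepsilon$ with $C\varepsilon<\kappa$. Then $\Gamma\le2e^{\kappa n}$ for large $n$, and so $\|p-P_0\|_E\le1/n$.

This holds for every $\tau\in(vt,1)$, so we may let $\tau$ decrease to $vt$ sufficiently slowly with $n$. Put $p_n=P_0+1-P_0(0)$. The polynomial $p-p_n$ has degree $O(n)$ and is $O(1/n)$ on $E$. For fixed $j$, the set $\mathcal F(T_j)$ lies within $O(n^{-2})$ of $E$. The assertion follows from (3.2) and (3.1). ∎

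## 6. The limits of ideal, worst-case and actual GMRES

**Theorem 6.1.** *Let $A_n$ be given by (FE) or (FD), with $\alpha$ and $\mu$ fixed. Let $v$ be defined by (3.4) and (4.1), so that $v=1$ for (FE) and for $\mu=0$, while $0<v<1$ for (FD) with $\mu>0$. Let $n\to\infty$ and $k/n\to t\in[0,\infty)$. Then*

$$\lim\Phi_k^{A_n}=\lim\Psi_k^{A_n}=G(vt). \tag{6.1}$$

*For every admissible source $f$, the GMRES residuals with zero initial guess satisfy*

$$\lim\frac{\|r_k\|}{\|b\|}=G_f(vt). \tag{6.2}$$

*The relation (6.1) also holds for the tridiagonal matrices $T$, with $v=1$.*

*Proof.* We begin with the upper bound in (6.2), which is trivial for $t=0$. Let $t>0$, $\tau<vt$ and $w\in\mathcal M_\tau$, and define $F_n$ as in Lemma 3.1. That lemma and (3.1) give $\|r_k\|\le\|F_n(A_n)b\|+o(1)$.

By Lemma 4.1, $F_n(T_j)b_j\to V_wf_j$ for each fixed $j$. The matrices $F_n(T_j)$ are bounded uniformly in $j$ and $n$, and $\sum_{j>N}\|b_j\|^2\to\sum_{j>N}\|f_j\|^2$ for each $N$. Hence $\limsup\|r_k\|\le\|V_wf\|$. A measure in $\mathcal M_{vt}$ can be contracted slightly towards the origin with an arbitrarily small change in $V_wf$. Therefore

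$$\limsup\|r_k\|\le G_f(vt)\|f\|.$$

For the lower bound we may assume $vt<1$. We pass to a subsequence along which $\|r_k\|$ tends to its lower limit. If $v=1$, let $p_n$ be the GMRES polynomial. Otherwise take $p_n$ from Lemma 5.2. In both cases

$$p_n(\zeta)=1-\zeta q_n(\zeta),\qquad\deg q_n\le(vt+o(1))n,$$

and $p_n(T_j)b_j$ differs by $o(1)$ from the $j$th block of $r_k$. After passing to a further subsequence, $p_n(T_j)b_j$ converges weakly to a function $R_j$ for each $j$. Then

$$\lim\|r_k\|^2\ge\sum_j\|R_j\|^2. \tag{6.3}$$

Since $f(0,\cdot)$ is continuous and not identically zero, there is an index $l$ with $f_l(0)\ne0$. Expand $q_n=\sum_iq_{n,i}C_i$ in the polynomials (4.3) for this index. By (4.4), (4.5) and Lemma 4.3,

$$\sum_i|q_{n,i}|^2=\|q_n(T_l)e_1\|^2\le\frac Ch\,\|b_l-p_n(T_l)b_l\|^2\le Cn.$$

Thus the step functions $\omega_n(s)=\gamma\,q_{n,\lfloor ns\rfloor}$ are bounded in $L^2(0,1)$. We may assume that they converge weakly. Their limit $\omega$ is supported in $[0,vt]$.

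For every $j$ we have

$$(nT_j)^{-1}p_n(T_j)b_j=(nT_j)^{-1}b_j-\int_0^1\omega_n(s)\,\gamma^{-1}C_{\lfloor ns\rfloor}(T_j)b_j\,ds.$$

We take weak limits. On the left we use the strong convergence of the adjoints in Lemma 4.1. In the integral we use Lemma 4.2 and dominated convergence. With $*$ denoting convolution on $(0,1)$, the result is $1*R_j=1*f_j-\omega*f_j$. Differentiation gives

$$R_j=f_j-\omega*df_j,$$

where the measure $df_j$ includes the atom $f_j(0)$ at the origin. By Parseval's identity, the right-hand side of (6.3) equals $\|f-\omega*d_xf\|^2$.

This expression depends continuously on $\omega\in L^2(0,vt)$, because $f(\cdot,y)$ is bounded in $\mathcal B$. If $\omega\in C_c^1(0,vt)$, then $f-\omega*d_xf=V_wf$ with $w=\delta_0-\omega'(s)\,ds\in\mathcal M_{vt}$. By density, the right-hand side of (6.3) is at least $G_f(vt)^2\|f\|^2$. This proves (6.2).

Theorem 3.2 and Lemma 4.1 give $\limsup\Phi_k^{A_n}\le G(vt)$, which proves (6.1) for $vt\ge1$. Otherwise let $vt\le\ell/m<1$, and take as source the step function $u$ from Lemma 2.1 for step $\ell$ and order $m$. By (6.2),

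$$\liminf\Psi_k^{A_n}\ge G_u(vt)\ge G_u(\ell/m)=G(\ell/m).$$

Letting $\ell/m\downarrow vt$ and using Lemma 2.2 and (1.1) proves (6.1).

Finally, $T$ and $I\otimes T$ have the same ideal GMRES approximations. They also have the same relative residuals for sources that are independent of $y$. This gives the last assertion. ∎

For example, consider (FE) with any fixed mesh Péclet number and any fixed SUPG parameter. By (2.3), the worst-case residuals after $n/2$ and $2n/3$ steps tend to $4/5$ and $64/89$.

For the source $f\equiv1$ we have $(V_wf)(x)=1$ for $x>t$ and all $w\in\mathcal M_t$, so $w=\delta_t$ is optimal. Hence, for both (FE) and (FD),

$$\frac{\|r_k\|}{\|b\|}\to\sqrt{1-vt},\qquad 0\le vt\le1.$$

For five-point differences the relative residual after $n$ steps thus tends to $\sqrt{1-v}>0$. The value of $1/v$ is given by (5.2) with $\phi=0$.

## 7. Nondifferentiability at the fractions $1/m$ and $1-1/m$

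The steps $k$ and $n-k$ with $k$ dividing $n$ correspond to the arguments $1/m$ and $1-1/m$ of $G$. In this section we fix $m\ge2$ and $k\in\{1,m-1\}$, and put $\sigma=G(k/m)$. We now identify vectors with polynomials through their coefficients.

In these two cases (2.2) holds with a positive unit vector $u$ that has no zeros on the unit circle, and with $\tilde u$ the reversal of $u$.

For $k=m-1$, take the normalized Taylor section of $(1-z)^{-1/2}$ of degree $m-1$, as in [13, 19]. Then (2.2) follows from (2.3). The coefficients decrease strictly, which excludes zeros on the circle.

For $k=1$, let $w=w_0+w_1z$ be real and optimal. Since $w_0+w_1=1$ and $|w_i|\le\sigma<1$, both coefficients are positive. By the Perron–Frobenius theorem, the largest singular value of $w(S)$ is simple and $u$ can be taken positive. By persymmetry, $\tilde u$ is its reversal. A zero of $u$ on the circle would also be a zero of $\tilde u$. Dividing it out would give a second, independent maximal singular vector, which is impossible.

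The relation (2.2) now reads $[u^2]_j=\sigma$ for $m-1-k\le j\le m-1$. Define

$$U=(1-z)u,\qquad Q=U^2=\sum_j\kappa_jz^j,\qquad\mathcal Z=\operatorname{span}\{z^j:\ 0<j<m-k\ \text{ or }\ j>m\}.$$

Let $\|\cdot\|_1$ be the normalized $L^1$ norm on the unit circle, and put

$$\Delta(\eta)\equiv\inf_{Y\in\mathcal Z}\|Q+\kappa_0(e^{\mathbf i\eta}-1)+Y\|_1 .$$

This is a continuous $2\pi$-periodic function.

**Lemma 7.1.** *If $k\eta\notin2\pi\mathbb Z$, then $\Delta(\eta)<\|Q\|_1$.*

*Proof.* Let $k=m-1$, and rescale so that $u_0=1$. Put $s=[(1-z)^{1/2}]_m<0$ and $s'=[(1-z)^{-1/2}]_m>0$. Below degree $m$, the coefficients of $U$ are those of $(1-z)^{1/2}$, and $[U]_m=s-s'$. Let $U_\eta$ be obtained by replacing the last coefficient by $s-s'e^{\mathbf ik\eta}$. Then

$$e^{\mathbf i\eta}\,U_\eta(e^{-\mathbf i\eta}z)^2=e^{\mathbf i\eta}-z-2s'z^m+O(z^{m+1}).$$

This polynomial is a competitor for $\Delta(\eta)$, and its norm is $\|U_\eta\|_2^2<\|U\|_2^2=\|Q\|_1$.

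Now let $k=1$. From $wu=\sigma\tilde u+w_1u_{m-1}z^m$ we obtain

$$\beta\equiv\tilde u/u=\beta_0+\beta_1z+\beta_mz^m+O(z^{m+1}),\qquad\beta_0,\beta_1>0>\beta_m.$$

The coefficients of $u^2\beta=u\tilde u$ and of $u^2z\beta'=z(u\tilde u'-u'\tilde u)$ are symmetric about the power $m-1$. Comparing the powers $m-2$ and $m$ gives

$$\beta_1\kappa_{m-1}=\beta_0\kappa_m+\beta_m\kappa_0,\qquad\beta_1\kappa_{m-1}=m\beta_m\kappa_0 .$$

Since $\kappa_0>0$, both $\kappa_{m-1}$ and $\kappa_m$ are negative.

By $L^1$–$L^\infty$ duality there is a function $\chi=\chi_0+\chi_1z+\chi_mz^m+O(z^{m+1})$ in the unit ball of $H^\infty$ with

$$\Delta(\eta)=|\kappa_m\chi_0+\kappa_{m-1}\chi_1+e^{\mathbf i\eta}\kappa_0\chi_m|. \tag{7.1}$$

Let $S=S_{m+1}$ and $\hat\chi=|\chi_0|+|\chi_1|z-|\chi_m|z^m$. The graph of the Hermitian matrix

$$\begin{pmatrix}0&\chi(S)\\ \chi(S)^H&0\end{pmatrix}$$

is a cycle of length $2m$ with two pendant vertices. Its characteristic polynomial is therefore

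$$P(\lambda)-2\lambda^2\operatorname{Re}Z,\qquad Z=\chi_1^m\,\overline{\chi_0}^{\,m-1}\,\overline{\chi_m},$$

where $P$ is monic and depends only on the moduli $|\chi_i|$. Passing to $\hat\chi$ replaces $Z$ by $-|Z|$. Hence $\|\hat\chi(S)\|\le\|\chi(S)\|\le1$, and the first inequality is strict if $Z\ne-|Z|$. With $\tilde U=(1-z)\tilde u$, the signs of the $\kappa_j$ give

$$\Delta(\eta)\le-[Q\hat\chi]_m=\langle\hat\chi(S)U,\tilde U\rangle\le\|U\|_2^2=\|Q\|_1.$$

Suppose that equality holds throughout. Then $\|\hat\chi(S)\|=1$ and $\hat\chi(S)U=\tilde U$. Thus $\hat\chi$ agrees with $\beta$ up to degree $m$, and so $\chi_0\chi_1\chi_m\ne0$. The three terms in (7.1) must also have the same argument, which gives $Z=-|Z|e^{\mathbf i\eta}\ne-|Z|$. This implies $\|\hat\chi(S)\|<1$, a contradiction. ∎

**Theorem 7.2.** *Let $m\ge2$ and $k\in\{1,m-1\}$. Then*

$$\liminf_{\varepsilon\downarrow0}\ \frac1\varepsilon\left[G\Big(\frac k{m-\varepsilon}\Big)+G\Big(\frac k{m+\varepsilon}\Big)-2G\Big(\frac km\Big)\right]>0.$$

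*In particular, $G$ is not differentiable at $1/m$ or at $1-1/m$.*

*Proof.* Define

$$Q_0(z,\eta)=Q(z)+\kappa_0(e^{\mathbf i\eta}-1)\big(1-(m+2)z^{m+1}+(m+1)z^{m+2}\big).$$

The last factor has a double zero at $z=1$, and $u$ has no zeros on the circle. Hence $Q_0=Q\cdot(1+(e^{\mathbf i\eta}-1)R)$ with $R$ bounded on the circle. We consider functions

$$Q_1(z,\eta)=Q_0(z,\eta)+(1-\cos\eta)\,Y(z,\eta),$$

where $Y$ is continuous and $2\pi$-periodic in $\eta$, with values in a finite-dimensional subspace of $\mathcal Z$. Uniformly on $|z|=1$,

$$H(z,\eta)\equiv|Q_1(z,\eta)|+|Q_1(z,-\eta)|-2|Q(z)|=O(\min(\eta^2,1)). \tag{7.2}$$

Let $\bar H(\eta)$ be the mean of $H$ over the circle. We claim that $Y$ can be chosen as a trigonometric polynomial in $\eta$ such that

$$\int_{\mathbb R}\bar H(\eta)\,\eta^{-2}\,d\eta<0. \tag{7.3}$$

Let $d(\eta)$ be the distance from $\eta$ to $2\pi\mathbb Z$. The norm $\|Q_0(\cdot,\eta)\|_1$ is even and periodic in $\eta$. By (7.2) with $Y=0$, it is at most $\|Q\|_1+Cd(\eta)^2$. On the set $d(\eta)\ge\delta$, a partition of unity and the convexity of the norm give a continuous $Y$ with $\|Q_1(\cdot,\eta)\|_1\le\Delta(\eta)+\delta^2$.

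Multiply this $Y$ by a cutoff with values in $[0,1]$ that vanishes for $d(\eta)\le\delta$ and equals one for $d(\eta)\ge2\delta$. By convexity, $\|Q_1(\cdot,\eta)\|_1\le\|Q\|_1+Cd(\eta)^2$ for $d(\eta)\le2\delta$, with $C$ independent of $\delta$. The integral in (7.3) is thus at most

$$C\delta-2\int_{d(\eta)\ge2\delta}\frac{\|Q\|_1-\Delta(\eta)}{\eta^2}\,d\eta .$$

By Lemma 7.1 this is negative for small $\delta$. Since $(1-\cos\eta)/\eta^2$ is integrable, a sufficiently close uniform approximation of $Y$ by a trigonometric polynomial preserves (7.3). This proves the claim, and we fix such a $Y$.

For small real $\varepsilon$, define a finitely supported measure $\lambda_\varepsilon$ and a function $F_\varepsilon$ by

$$\int e^{\mathbf ir\xi}\,d\lambda_\varepsilon(r)=Q_1(e^{\mathbf i\xi},\varepsilon\xi),\qquad F_\varepsilon(s)=\int(s-r)_+\,d\lambda_\varepsilon(r).$$

The first expression is $O(\xi^2)$ at the origin. Hence $F_\varepsilon$ has compact support, and its Fourier transform is $-Q_1(e^{\mathbf i\xi},\varepsilon\xi)/\xi^2$.

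The function $F_0$ is piecewise linear with $F_0(j)=[u^2]_{j-1}$, so $F_0=\sigma$ on $[m-k,m]$. In $\lambda_\varepsilon$, the atom $\kappa_0$ has moved from $0$ to $\varepsilon$. All other changes either lie to the right of $m$, or lie in $(|\varepsilon|,m-k)$ and have zero mass and zero first moment. Therefore

$$F_\varepsilon=0\ \text{ on }(-\infty,\varepsilon],\qquad F_\varepsilon=\sigma-\varepsilon\kappa_0\ \text{ on }[m-k,m].$$

By the Riesz factorization in $H^1$ of the half-plane, $F_\varepsilon(\cdot+\varepsilon)=\varphi_1*\varphi_2$ with $\varphi_1,\varphi_2\in L^2(0,\infty)$ and

$$\|\varphi_1\|\,\|\varphi_2\|=N(\varepsilon)\equiv\frac1{2\pi}\int_{\mathbb R}|Q_1(e^{\mathbf i\xi},\varepsilon\xi)|\,\xi^{-2}\,d\xi .$$

In $L^2(0,m-\varepsilon)$, the inner product of $\varphi_1(\cdot-s)$ with $\overline{\varphi_2(m-\varepsilon-\cdot)}$ equals $F_\varepsilon(m-s)$. For $0\le s\le k$ this is $\sigma-\varepsilon\kappa_0$. Rescaling the interval to $(0,1)$ and using (2.1), we obtain

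$$G\Big(\frac k{m-\varepsilon}\Big)\ge\frac{\sigma-\varepsilon\kappa_0}{N(\varepsilon)}. \tag{7.4}$$

The identity $\sum_j(\theta+2\pi j)^{-2}=|1-e^{\mathbf i\theta}|^{-2}$ gives $N(0)=\|u\|^2=1$. The form of $Q_1$ gives $N(\varepsilon)=1+O(|\varepsilon\log|\varepsilon||)$. Moreover, as $\varepsilon\downarrow0$,

$$\frac{N(\varepsilon)+N(-\varepsilon)-2}{\varepsilon}=\frac1{2\pi}\int_{\mathbb R}\frac{H(e^{\mathbf i\eta/\varepsilon},\eta)}{\eta^2}\,d\eta\ \longrightarrow\ \frac1{2\pi}\int_{\mathbb R}\frac{\bar H(\eta)}{\eta^2}\,d\eta<0 .$$

Here the averaging over the fast periodic variable is justified by (7.2) and the continuity of $H$.

The sum of the right-hand sides of (7.4) for $\varepsilon$ and $-\varepsilon$ is

$$2\sigma-\sigma\big(N(\varepsilon)+N(-\varepsilon)-2\big)+o(\varepsilon).$$

This proves the stated inequality. If $G$ were differentiable at $k/m$, the lower limit would be zero. ∎

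## 8. Further discussion

For the model problems (FE) and (FD), ideal GMRES asymptotically equals worst-case GMRES throughout the slow phase. Both follow the curve of the Jordan block, and this curve has infinitely many points of nondifferentiability. In particular, no differentiable formula in $k/n$ can give $\Phi_k^J$ for all $k$ and $n$.

Theorem 6.1 gives no rate of convergence in $n$. For $vt>1$ it says only that the relative residuals tend to zero, and not how fast. For oblique or variable winds, Theorem 3.2 provides an upper bound whenever its hypotheses can be verified, but we have no matching lower bound.

We expect that $G$ fails to be differentiable at every rational point of $(0,1)$. The main obstacle is Lemma 7.1, which we can prove only for $k=1$ and $k=m-1$.
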